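# The Optimal Preconditioning Matrix in the MNB Iteration for Complex Symmetric Indefinite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified block (MNB) iteration for a complex symmetric system with matrix $W+\mathbf iT$ contains a free symmetric positive definite matrix $P$. For positive definite $T$ and nonsingular $W$, we determine the minimum of its spectral radius over all $P$. The minimum is $\sin\beta_*/(1+\sin\beta_*)$, where $\beta_*$ is an explicit piecewise linear function of the angles $\arctan|\mu_j|$ and the $\mu_j$ are the eigenvalues of $T^{-1}W$. It is attained by a real $P$ for which all nonunit eigenvalues of the preconditioned matrix coincide. Matrices $P$ that can be diagonalized together with $W$ and $T$ are limited by the worst angle, whereas the optimal $P$ can average the angles. The same formula gives the best asymptotic rate, over all metrics, of the Douglas–Rachford iteration for two positive definite matrices. The construction uses a full eigendecomposition, so the result is a sharp limit for the method rather than an inexpensive recipe.

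**Keywords** Block two-by-two linear system, preconditioning matrix, optimal convergence factor, Douglas–Rachford iteration, principal angles.

**MSC(2010)** 65F10, 65F08, 15A42.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $T$ positive definite and $W$ possibly indefinite. The complex symmetric system

$$(W+\mathbf iT)(x-\mathbf iy)=g+\mathbf if \tag{1.1}$$

can be solved in real arithmetic through the block form

$$\mathcal A\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}T&-W\\W&T\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}. \tag{1.2}$$

Several preconditioners for (1.2) descend from the HSS iteration [1], among them the VHSS preconditioner of Shen and Shi [15] and the NB preconditioner of Zhang and Dai [18]. Bao and Miao [2] inserted a symmetric positive definite (SPD) matrix $P$ into the latter and obtained

$$\mathcal P_{MNB}=\begin{bmatrix}\alpha P+T&-W\\W\left(I+\frac1\alpha P^{-1}T\right)&T\end{bmatrix},\qquad \alpha>0. \tag{1.3}$$

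They proved that the iteration matrix $\mathcal R=I-\mathcal P_{MNB}^{-1}\mathcal A$ always has spectral radius $\rho(\mathcal R)<1$. They tested $P=T/10$ and left the search for a better $P$ open. We ask for the limit of that search: *for given $W$ and $T$, how small can $\rho(\mathcal R)$ be made?*

The MNB iteration reduces to the Douglas–Rachford iteration [3, 12] for the pair $S=WT^{-1}W$ and $T$, with the matrix shift, or metric, $M=\alpha P$. Matrix shifts go back at least to Wachspress and Habetler [17]. The closest exact result is that of Ghadimi et al. [6, Theorem 1 and Remark 2], who minimized the convergence factor over the multiples of $T$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $T^{-1}W$, their minimum is

$$\rho_G=\max_j\frac{2|\mu_j|}{(1+|\mu_j|)^2} \tag{1.4}$$

when all $|\mu_j|$ lie on one side of $1$, and $1/2$ otherwise. Giselsson and Boyd [7] and Ran et al. [14] select metrics by optimizing upper bounds, and Teixeira et al. [16] optimize the scaling for a class of distributed quadratic programs. To our knowledge, the minimum of the spectral radius over all metrics for a given positive definite pair has not been determined.

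To state the answer, assume that $W$ is nonsingular. Let $\phi=(\phi_1\le\dots\le\phi_n)$ list the angles $\arctan|\mu_j|$, let $\phi^c$ list the angles $\frac\pi2-\phi_j$ in increasing order, and put $\phi_0=0$. Define $\beta_0(\phi)=2\phi_n$ and, for $1\le q\le n/2$,

$$\beta_q(\phi)=\max\left\{2\phi_{n-2q},\ \max_{0\le k\le n-2q}\frac{2}{2q+k}\left[\sum_{j=1}^{q}\phi_j+\sum_{j=n-q-k+1}^{n-q}\phi_j+\sum_{j=n-q+1}^{n}\Big(\frac\pi2-\phi_j\Big)\right]\right\}. \tag{1.5}$$

We prove that

$$\min_{\alpha,P}\rho(\mathcal R)=\rho_*:=\frac{\sin\beta_*}{1+\sin\beta_*},\qquad \beta_*=\min_{0\le q\le n/2}\min\{\beta_q(\phi),\beta_q(\phi^c)\}. \tag{1.6}$$

The formula is simplest when half of the $|\mu_j|$ lie on each side of $1$. Then $\beta_*$ is the *mean* of the numbers $2\min\{\phi_j,\frac\pi2-\phi_j\}$, whereas (1.4) corresponds to their *maximum*. As $n$ grows, $\rho_*$ can be arbitrarily small while $\rho_G=1/2$.

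Section 2 reduces the problem to order $n$, treats the commuting choices of $P$, and develops a deflation step. Section 3 proves (1.6) and constructs an optimal $P$. Examples are given in Section 4 and conclusions in Section 5.

## 2. The reduced iteration and its angles

We write HPD for Hermitian positive definite, $u_+$ for $\max\{u,0\}$, and $\eta(A)$ for the largest real part of an eigenvalue of $A$. Put

$$\Theta=\Theta(S,T,M)=(S+T)^{-1}(M+SM^{-1}T). \tag{2.1}$$

The matrix $I+\Theta=(S+T)^{-1}(M+S)M^{-1}(M+T)$ is nonsingular.

**Lemma 2.1.** *Let $S=WT^{-1}W$ and $M=\alpha P$, and let $\theta_1,\dots,\theta_n$ be the eigenvalues of $\Theta$. The eigenvalues of $\mathcal P_{MNB}^{-1}\mathcal A$ are $1$, taken $n$ times, and the numbers $1/(1+\theta_j)$. Hence $\rho(\mathcal R)=\rho(R)$, where $R=I-(I+\Theta)^{-1}$.*

**Proof.** The first block row of $\mathcal A^{-1}$ is $(S+T)^{-1}[\,I,\ WT^{-1}]$. Therefore

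$$\mathcal A^{-1}\mathcal P_{MNB}=I+\mathcal A^{-1}\begin{bmatrix}M&0\\WM^{-1}T&0\end{bmatrix}=\begin{bmatrix}I+\Theta&0\\ *&I\end{bmatrix}.\qquad\square$$

The matrix $R$ is the iteration matrix of the Douglas–Rachford method for $(S+T)x=c$:

$$(M+S)x^{k+\frac12}=(M-T)x^k+c,\qquad (M+T)x^{k+1}=Mx^{k+\frac12}+Tx^k. \tag{2.2}$$

Our induction passes through complex matrices, so from now on $S,T,M$ may be any HPD matrices. The *angles* of $(S,T)$ are the numbers $\phi_1\le\dots\le\phi_n$ in $(0,\frac\pi2)$ such that $\tan^2\phi_j$ are the eigenvalues of $T^{-1}S$. We define $\rho_G$, $\beta_*$ and $\rho_*$ as before, with $|\mu_j|=\tan\phi_j$.

A simultaneous congruence of $S,T,M$ preserves the angles and transforms $\Theta$ by a similarity. We call a pair *normalized* if $S+T=I$. Then $\sin^2\phi_j$ are the eigenvalues of $S$, which also defines angles in $[0,\frac\pi2]$ for semidefinite normalized pairs. Interchanging $S$ and $T$ in a normalized pair replaces $\phi$ by $\phi^c$ and $\Theta$ by $\Theta^*$.

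We first show that $\rho_G$ cannot be improved by commuting choices. Nor can it be improved by one-step estimates in the standard norm for (2.2), namely $\|x\|_\diamond=\|M^{-1/2}(M+T)x\|_2$.

**Theorem 2.1.** *For all HPD matrices $S,T,M$ we have $\|R\|_\diamond\ge\rho_G$. If $T^{-1}M$ commutes with $T^{-1}S$, then also $\rho(R)\ge\rho_G$. Both bounds are attained by the geometric mean $M=T^{1/2}(T^{-1/2}ST^{-1/2})^{1/2}T^{1/2}$.*

**Proof.** The quantity $\|R\|_\diamond$ is invariant under congruence, so take $M=I$. Then

$$\|R\|_\diamond=\|(I+S)^{-1}(I+ST)(I+T)^{-1}\|_2 .$$

Let $Sz=\mu^2Tz$ with $\mu>0$ and $\|z\|_2=1$, and put $\tau=\|Tz\|_2$. Testing with $(I+S)z$ on the left and $(I+T)z$ on the right gives

$$\|R\|_\diamond\ge\frac{1+\mu^2\tau^2}{(1+\mu^2\tau)(1+\tau)}\ge\frac{2\mu}{(1+\mu)^2}.$$

In the commuting case one congruence diagonalizes $S,T,M$, so $\rho(R)=\|R\|_\diamond$. For the geometric mean the eigenvalues of $\Theta$ are $\sin2\phi_j$, which gives $\rho(R)=\rho_G$. □

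To treat general $M$, we write the eigenvalue problem for $\Theta$ in a symmetric form.

**Lemma 2.2.** *Let $(S,T)$ be normalized, and let $\theta=\cos\delta$ with $\delta\in\mathbb C$ and $\sin\delta\ne0$. Then $\Theta x=\theta x$ if and only if there is a vector $y$ with*

$$Tx=M(x\cos\delta+y\sin\delta),\qquad Sy=M(-x\sin\delta+y\cos\delta). \tag{2.3}$$

*This $y$ depends linearly on $x$, is nonzero if $x\neq0$, and satisfies $\Theta^*y=\theta y$.*

**Proof.** The first equation defines $y=M^{-1}(T-\theta M)x/\sin\delta$. The second then reads

$$(S-\theta M)M^{-1}(T-\theta M)x=(\theta^2-1)Mx,$$

which expands to $\Theta x=\theta x$. Eliminating $x$ instead gives $\Theta^*y=\theta y$. If $y=0$, the second equation forces $x=0$. □

**Definition 2.1.** Let $(S,T)$ be a normalized HPD pair, let $a^*T^{-1}a=b^*S^{-1}b=1$, and let $0<t\le\frac\pi2$. Put $a_t=a\cos t-b\sin t$ and $b_t=a\sin t+b\cos t$. The pair

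$$S_t=S-bb^*+b_tb_t^*,\qquad T_t=T-aa^*+a_ta_t^* \tag{2.4}$$

is a *rotation of $(S,T)$ by $t$*. It is *deflating* if both $S_t$ and $T_t$ are singular.

We have $S_t+T_t=I$. The matrices $T-aa^*$ and $S-bb^*$ are positive semidefinite, with kernels spanned by $T^{-1}a$ and $S^{-1}b$. So the rotation is deflating exactly when $a_t^*T^{-1}a=b_t^*S^{-1}b=0$, that is,

$$b^*T^{-1}a=-a^*S^{-1}b=\cot t. \tag{2.5}$$

In that case $T^{-1}a$ and $S^{-1}b$ span $\ker T_t$ and $\ker S_t$, and they are orthogonal. Let $\mathcal V$ be their span, and let the columns of $Q$ be an orthonormal basis of $\mathcal V^\perp$. The *reduced pair*

$$S'=Q^*S_tQ,\qquad T'=Q^*T_tQ$$

is a normalized HPD pair of order $n-2$.

The next estimate is a special case of the Lidskii-type inequality for principal angles [13]. We include a direct proof.

**Lemma 2.3.** *For a deflating rotation by $t$, the angles $\phi'$ of the reduced pair satisfy*

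$$\phi_j\le\phi_j'\le\phi_{j+2},\qquad \phi_1+\sum_{j=1}^{n-2}|\phi'_j-\phi_{j+1}|+\Big(\frac\pi2-\phi_n\Big)\le t. \tag{2.6}$$

**Proof.** The angles of $(S_t,T_t)$ are $0,\phi_1',\dots,\phi'_{n-2},\frac\pi2$. The matrix $S_t-S$ has at most one positive and one negative eigenvalue, so Weyl's inequalities give the first assertion.

Let the parameter in (2.4) run over $\tau\in[0,t]$. By Rellich's theorem [11, §II.6], $S_\tau$ has analytic eigenvalues $s_j(\tau)=\sin^2\psi_j(\tau)$, with $\psi_j\in[0,\frac\pi2]$, and analytic orthonormal eigenvectors $z_j(\tau)$. Both $S_\tau$ and $T_\tau$ are nonsingular at $\tau=0$, and hence for all but finitely many $\tau$. At such points, $\dot S_\tau=a_\tau b_\tau^*+b_\tau a_\tau^*$ gives

$$\sum_j|\dot\psi_j|\le\sum_j\frac{|z_j^*a_\tau|}{\sqrt{1-s_j}}\,\frac{|z_j^*b_\tau|}{\sqrt{s_j}}\le\big(a_\tau^*T_\tau^{-1}a_\tau\big)^{1/2}\big(b_\tau^*S_\tau^{-1}b_\tau\big)^{1/2}\le1.$$

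The last step uses $T_\tau\succeq a_\tau a_\tau^*$ and $S_\tau\succeq b_\tau b_\tau^*$. Thus $\sum_j|\psi_j(t)-\psi_j(0)|\le t$. Sorting both lists does not increase this sum. □

**Lemma 2.4.** *Consider a deflating rotation and nonzero vectors $x\in\ker T_t$, $y\in\ker S_t$. Suppose that (2.3) holds for an HPD matrix $M$ and some $\delta$ with $\sin\delta\neq0$. Then the eigenvalues of $\Theta(S,T,M)$ are $\cos\delta$, $\overline{\cos\delta}$ and those of $\Theta(S',T',M')$, where $M'=(Q^*M^{-1}Q)^{-1}$.*

**Proof.** By Lemma 2.2, $\Theta x=(\cos\delta)x$ and $y^*\Theta=(\overline{\cos\delta})y^*$. So $\Theta$ is block upper triangular in the orthogonal basis $(x,Q,y)$, and it remains to compute $Q^*\Theta Q$.

Put $\Delta=S_t-S=T-T_t$. Then $\Delta x=Tx$ and $\Delta y=-Sy$. The range of $\Delta$ lies in $\operatorname{span}\{Tx,Sy\}=M\mathcal V$, so

$$Q^*M^{-1}\Delta=0,\qquad \Delta M^{-1}Q=0. \tag{2.7}$$

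By (2.3), $M^{-1}\Delta$ maps $x$ to $x\cos\delta+y\sin\delta$ and $y$ to $x\sin\delta-y\cos\delta$. Its square is therefore the identity on $\mathcal V$. Hence the Hermitian matrix $N=M-\Delta M^{-1}\Delta$ vanishes on $\mathcal V$, so that $N=NQQ^*$. By (2.7), $NM^{-1}Q=Q$, and it follows that $Q^*NQ=M'$.

Finally, $SQ=QS'-\Delta Q$ and $TQ=QT'+\Delta Q$. Using (2.7) again,

$$Q^*\Theta Q=Q^*MQ+S'(Q^*M^{-1}Q)T'-Q^*\Delta M^{-1}\Delta Q=M'+S'M'^{-1}T'.\qquad\square$$

## 3. Theoretical analysis of the optimal preconditioning matrix

For $\beta>0$ and $0\le q\le n/2$, consider the conditions

$$\phi_{n-2q}\le\frac\beta2, \tag{3.1}$$

$$F_q(\phi):=\sum_{j\le q}\phi_j+\sum_{q<j\le n-q}\Big(\phi_j-\frac\beta2\Big)_++\sum_{j>n-q}\Big(\frac\pi2-\phi_j\Big)\le q\beta. \tag{3.2}$$

The middle sum is the maximum, over $0\le k\le n-2q$, of $\sum_{n-q-k<j\le n-q}(\phi_j-\beta/2)$. So the two conditions together are equivalent to $\beta\ge\beta_q(\phi)$.

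Call $\phi$ *$\beta$-admissible* if $\phi$ or $\phi^c$ satisfies (3.1) and (3.2) for some $q$. This is equivalent to $\beta\ge\beta_*$. The empty list is admissible, with $q=0$.

**Lemma 3.1.** *Let $\bar\beta=\frac2n\sum_j\min\{\phi_j,\frac\pi2-\phi_j\}$. Then $\bar\beta\le\beta_*\le\frac\pi2$, and $\beta_*<\frac\pi2$ unless all angles equal $\frac\pi4$. If $n$ is even and $\phi_{n/2}\le\frac\pi4\le\phi_{n/2+1}$, then $\beta_*=\bar\beta$.*

**Proof.** The number $\bar\beta$ is the same for $\phi$ and $\phi^c$. Clearly $\beta_0\ge\bar\beta$, and the term $k=n-2q$ in (1.5) gives $\beta_q\ge\bar\beta$ for $q\ge1$. Under the last hypothesis, $\beta_{n/2}(\phi)=\bar\beta$.

If all angles are equal, $q=0$ gives the upper bounds. Otherwise take $q=\lfloor n/2\rfloor$. For odd $n$, pass to $\phi^c$ if necessary so that $\phi_{q+1}\le\frac\pi4$ and $\phi_1<\frac\pi4$. Then (3.1) and (3.2) are strict at $\beta=\frac\pi2$, so $\beta_*<\frac\pi2$. □

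**Lemma 3.2.** *Let $0<\beta<\frac\pi2$, and let $\phi'$ be $\beta$-admissible. A list $\phi$ of $n$ angles is $\beta$-admissible in each of the following cases:*

*(i) $\phi'$ has length $n-2$, and (2.6) holds with $t\le\beta$;*

*(ii) $\phi$ is obtained from $\phi'$ by inserting an angle $\psi$ with $\sin2\psi\le\sin\beta$.*

**Proof.** Both hypotheses are invariant under taking complements. We may therefore assume that $\phi'$ itself satisfies (3.1) and (3.2) for some $q$.

(i) We check the conditions for $\phi$ with $q+1$. Condition (3.1) follows from $\phi_j\le\phi_j'$. Each summand of $F_q$ is $1$-Lipschitz, so (2.6) gives

$$F_{q+1}(\phi)=\phi_1+\Big(\frac\pi2-\phi_n\Big)+F_q(\phi_2,\dots,\phi_{n-1})\le t+F_q(\phi')\le(q+1)\beta.$$

(ii) Label $q$ angles *low*, $q$ angles *high* and the rest *middle*, with respective costs $u$, $\frac\pi2-u$ and $(u-\frac\beta2)_+$ for an angle $u$. The differences low minus middle and middle minus high are nondecreasing in $u$. By an exchange argument, $F_q$ is the least total cost of such a labelling. Also, (3.1) says that at least $n-2q$ angles are at most $\beta/2$.

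Start from the optimal labelling of $\phi'$. If $\psi\le\beta/2$, label $\psi$ middle. Both conditions then hold for $\phi$ with the same $q$.

Otherwise $\frac\pi2-\psi\le\beta/2$. If $n-1>2q$, label $\psi$ high and relabel one middle angle as low. Each change adds at most $\beta/2$ to the cost, so both conditions hold with $q+1$. If $n-1=2q$, then (3.1) is void for $\phi'$ and $F_q(\phi'^c)=F_q(\phi')$. The preceding paragraph then applies to the complements. □

We can now prove the lower bound. The proof distinguishes neutral eigenvectors from eigenspaces of definite type, as in Krein's theory [8].

**Theorem 3.1.** *For all HPD matrices $S,T,M$ we have $\eta(\Theta(S,T,M))\ge\sin\beta_*$.*

**Proof.** Fix $0<\beta<\frac\pi2$. Since $0<\beta_*\le\frac\pi2$, it suffices to show that $\phi$ is $\beta$-admissible whenever some $M$ has $\eta(\Theta)\le\sin\beta$. We use induction on $n$, the case $n=0$ being trivial.

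Normalize the pair. Then $TS$ is HPD, and

$$n\,\eta(\Theta)\ge\operatorname{tr}\Theta=\operatorname{tr}M+\operatorname{tr}(M^{-1}TS)>0.$$

So the set of HPD matrices $M$ with $\eta(\Theta)\le\sin\beta$ is compact. Choose $M$ minimizing $\eta(\Theta)$, and let $\sigma\in(0,\sin\beta]$ be the minimum.

Every eigenvalue $\theta$ with real part $\sigma$ can be written as $\cos\delta$ with $0<\operatorname{Re}\delta<\frac\pi2$. To each corresponding eigenvector $x$ attach the vector $y$ of Lemma 2.2.

*Case 1: $y^*x=0$ for some such $\theta$ and $x$.* Put

$$\kappa_1=x^*Tx,\qquad \kappa_2=y^*Sy,\qquad r=y^*Tx=-y^*Sx .$$

Choose $\zeta$ with $|\zeta|=1$ and $\bar\zeta r=|r|$, and set

$$a=\frac{Tx}{\sqrt{\kappa_1}},\qquad b=-\frac{\zeta Sy}{\sqrt{\kappa_2}},\qquad \cot t=\frac{|r|}{\sqrt{\kappa_1\kappa_2}} .$$

Then (2.5) holds, so we have a deflating rotation with null vectors $x$ and $y$.

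By (2.3), $Tx+\mathbf iSy=e^{-\mathbf i\delta}M(x+\mathbf iy)$. Multiplying by $(x+\mathbf iy)^*$ gives

$$\kappa_1+\kappa_2-2\mathbf i\operatorname{Re}r=e^{-\mathbf i\delta}(x+\mathbf iy)^*M(x+\mathbf iy).$$

Comparing arguments, $\tan\operatorname{Re}\delta=2\operatorname{Re}r/(\kappa_1+\kappa_2)\le\cot t$. Hence

$$\sin t\le\cos\operatorname{Re}\delta\le\operatorname{Re}\cos\delta=\sigma\le\sin\beta,$$

and $t\le\beta$. By Lemma 2.4 and the induction hypothesis, the angles of the reduced pair are $\beta$-admissible. Lemmas 2.3 and 3.2(i) complete this case.

*Case 2: $y^*x\ne0$ for all such $\theta$ and $x$.* Since $\theta\,y^*x=y^*\Theta x=\bar\theta\,y^*x$, the only eigenvalue with real part $\sigma$ is $\sigma$ itself, and $\delta$ is real. This eigenvalue is semisimple, because $(\Theta-\sigma I)z=x$ for an eigenvector $x$ would give $y^*x=0$.

Write $c=\cos\delta$ and $s=\sin\delta$. Let the columns of $X$ be a basis of the eigenspace, and let $Y$ contain the attached vectors. By (2.3),

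$$Y^*X=Y^*TX+Y^*SX=2c\,Y^*MX+s(Y^*MY-X^*MX),\qquad Y^*MX=\frac{X^*(T-cM)X}{s}.$$

Thus $Y^*X$ is Hermitian. It has no nonzero isotropic vector, so it is definite. After a change of basis, $Y^*X=\varepsilon I$ with $\varepsilon=\pm1$.

Replace $M$ by $M+hE$, with $E$ Hermitian. The derivative of $\Theta$ at $h=0$ is $\dot\Theta=E-SM^{-1}EM^{-1}T$. A semisimple eigenvalue $\sigma$ splits into eigenvalues $\sigma+h\nu+o(h)$, where $\nu$ runs over the eigenvalues of $(Y^*X)^{-1}Y^*\dot\Theta X$ [11, §II.2.3]. By (2.3),

$$Y^*\dot\Theta X=Y^*EX-(cY-sX)^*E(cX+sY)=s\,(U_1^*EU_1-U_2^*EU_2),$$

where

$$U_1=X\cos\tfrac\delta2+Y\sin\tfrac\delta2,\qquad U_2=-X\sin\tfrac\delta2+Y\cos\tfrac\delta2 .$$

Since $M$ is a minimizer, the real linear space of Hermitian matrices $U_1^*EU_1-U_2^*EU_2$ contains no definite matrix. By the separation theorem, it is orthogonal to a nonzero positive semidefinite matrix $LL^*$, where $L$ has full column rank. This means that $U_1LL^*U_1^*=U_2LL^*U_2^*$, so $U_1L=U_2LO$ for a unitary matrix $O$.

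Let $w$ be an eigenvector of $O$, with eigenvalue $\zeta$, and put $x=XLw$ and $y=YLw$. These vectors are nonzero, satisfy (2.3), and obey

$$\big(\cos\tfrac\delta2+\zeta\sin\tfrac\delta2\big)x+\big(\sin\tfrac\delta2-\zeta\cos\tfrac\delta2\big)y=0 .$$

The two coefficients cannot both vanish, so $y$ is a multiple of $x$. By (2.3), $Tx$ and $Sx$ are multiples of $Mx$. Their sum is $x$, so $x$ is a common eigenvector of $M$, $S$ and $T$.

Write $Mx=mx$ and $Sx=(\sin^2\psi)x$. Then

$$\sin\beta\ge\sigma=m+\frac{\sin^2\psi\cos^2\psi}{m}\ge\sin2\psi .$$

The three matrices leave $x^\perp$ invariant. The induction hypothesis on $x^\perp$ and Lemma 3.2(ii) complete the proof. □

The matching construction uses three classical facts.

**Lemma 3.3.** ([4], [10, §4.3])

*(i) If $D=\operatorname{diag}(d_j)$ and $d_1\le\tilde d_1\le d_2\le\dots\le d_n\le\tilde d_n$, then $D+zz^T$ has the eigenvalues $\tilde d_j$ for some real vector $z$.*

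*(ii) Let $d_1\le\dots\le d_p$ and $\nu_1\le\dots\le\nu_{p-q}$ satisfy $d_j\le\nu_j\le d_{j+q}$. Some real symmetric matrix with eigenvalues $d_j$ has a leading principal submatrix of order $p-q$ with eigenvalues $\nu_j$.*

*(iii) Every real symmetric matrix is orthogonally similar to a matrix with constant diagonal.*

For a nondecreasing list $\ell$, let $|\ell|$ be the sum of its entries. We say that $\ell'$ *interlaces* $\ell$ if it has one entry fewer and $\ell_j\le\ell_j'\le\ell_{j+1}$. Unions of lists are taken with multiplicity.

**Lemma 3.4.** *Let a real normalized SPD pair have the angles $\ell\cup h$, where $\ell$ and $h$ are nonempty. Let $\ell'$ interlace $\ell$, let $h'$ interlace $h$, and suppose that*

$$t:=(|\ell|-|\ell'|)+\frac\pi2-(|h|-|h'|)\le\frac\pi2 .$$

*Then there is a real deflating rotation by $t$ whose reduced pair has the angles $\ell'\cup h'$.*

**Proof.** Let $\ell$ and $h$ have lengths $p$ and $q$. Introduce the signed lists

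$$\psi=(-\ell_p,\dots,-\ell_1,h_1,\dots,h_q),\qquad \tilde\psi=\big(-\ell'_{p-1},\dots,-\ell'_1,0,h'_1,\dots,h'_{q-1},\tfrac\pi2\big).$$

They satisfy

$$\psi_1\le\tilde\psi_1\le\psi_2\le\dots\le\psi_n\le\tilde\psi_n<\psi_1+\pi,\qquad \sum_j(\tilde\psi_j-\psi_j)=t>0.$$

After an orthogonal change of basis, $S=\sin^2\Psi$ and $T=\cos^2\Psi$ with $\Psi=\operatorname{diag}(\psi_j)$.

Choose $\chi$ so that all $\psi_j-\chi$ and $\tilde\psi_j-\chi$ lie in $(-\frac\pi2,\frac\pi2)$. By Lemma 3.3(i), some real matrix $D=\tan(\Psi-\chi I)+zz^T$ has the eigenvalues $\tan(\tilde\psi_j-\chi)$. Then

$$Z=e^{2\mathbf i\chi}(I+\mathbf iD)(I-\mathbf iD)^{-1}$$

is symmetric and unitary. It has the eigenvalues $e^{2\mathbf i\tilde\psi_j}$, and $Z-e^{2\mathbf i\Psi}$ has rank at most one.

The symmetric unitary matrix $e^{-\mathbf i\Psi}Ze^{-\mathbf i\Psi}$ has determinant $e^{2\mathbf it}\ne1$. It therefore equals $I+(e^{2\mathbf it}-1)ww^T$ for a real unit vector $w$. Put $a=(\cos\Psi)w$ and $b=(\sin\Psi)w$. These vectors satisfy Definition 2.1, and

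$$Z=e^{2\mathbf i\Psi}-(a+\mathbf ib)(a+\mathbf ib)^T+(a_t+\mathbf ib_t)(a_t+\mathbf ib_t)^T .$$

Taking real parts gives $\frac12(Z+Z^*)=T_t-S_t=I-2S_t$. So the angles of $(S_t,T_t)$ are the numbers $|\tilde\psi_j|$, as required. □

**Theorem 3.2.** *Let $S$ and $T$ be HPD, and let $\beta_*\le\beta\le\frac\pi2$. There is an HPD matrix $M$, real if $S$ and $T$ are real, for which $\sin\beta$ is the only eigenvalue of $\Theta(S,T,M)$.*

**Proof.** For $\beta=\frac\pi2$, take $M=T$, which gives $\Theta=I$. Now let $\beta<\frac\pi2$. By a congruence we may assume that the pair is real and normalized. Interchanging $S$ and $T$ if necessary, we may also assume that $\phi$ satisfies (3.1) and (3.2) for some $q$.

*Step 1: pairs whose angles are all at most $\beta/2$.* For each such angle $\psi$, the equation

$$m+\frac{\sin^2\psi\cos^2\psi}{m}=\sin\beta \tag{3.3}$$

has a positive root, because $\sin2\psi\le\sin\beta$. These roots define a suitable $M$ that is diagonal in an eigenbasis of $S$. This settles $q=0$, so assume $q\ge1$.

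*Step 2: a chain of $q$ deflating rotations.* Put $p=n-q$ and $\nu_j=\min\{\phi_{j+q},\beta/2\}$ for $1\le j\le p-q$. By (3.1), $\phi_j\le\nu_j\le\phi_{j+q}$. Lemma 3.3(ii) gives a real symmetric matrix $A_1$ with eigenvalues $\phi_1,\dots,\phi_p$ whose leading block of order $p-q$ has the eigenvalues $\nu_j$. By Lemma 3.3(iii), applied to the trailing block, we may take its last $q$ diagonal entries equal to one number $u$. Likewise, let $A_2$ have the eigenvalues $\phi_{p+1},\dots,\phi_n$ and constant diagonal $v$. Comparing traces,

$$qu=\sum_{j\le q}\phi_j+\sum_{q<j\le p}\Big(\phi_j-\frac\beta2\Big)_+,\qquad qv=\sum_{j>p}\phi_j .$$

Hence $t:=u+\frac\pi2-v=F_q(\phi)/q\le\beta$.

For $0\le k\le q$, let $\ell^k$ and $h^k$ be the spectra of $A_1$ and $A_2$ after deletion of their last $k$ rows and columns. Consecutive lists interlace, and their sums differ by $u$ and by $v$, respectively. Lemma 3.4 gives $q$ successive real deflating rotations by $t$. The last reduced pair has the angles $\nu_j\le\beta/2$, so Step 1 applies to it, vacuously if $n=2q$.

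*Step 3: lifting through one rotation.* Suppose that a real SPD matrix $M'$ works for the reduced pair of a real deflating rotation by $t\le\beta$, with $Q$ real. Put $r=\cot t$, $\delta=\frac\pi2-\beta$, $c=\cos\delta$ and $s=\sin\delta$. Since $0<\tan\delta\le r$, there is a $\lambda>0$ with $s(1+\lambda^2)=2\lambda rc$. Set

$$x=T^{-1}a,\qquad y=-\lambda S^{-1}b,\qquad B=[Tx,\ Sy]\begin{bmatrix}c&s\\-s&c\end{bmatrix}.$$

By (2.5),

$$G:=[x,\ y]^TB=\begin{bmatrix}c+\lambda rs&s-\lambda rc\\ \lambda rc-\lambda^2s&\lambda rs+\lambda^2c\end{bmatrix}.$$

This matrix is symmetric by the choice of $\lambda$. Its diagonal is positive and its determinant is $\lambda^2(1+r^2)$, so it is SPD. Define

$$M=QM'Q^T+BG^{-1}B^T. \tag{3.4}$$

The first term is semidefinite with kernel $\mathcal V$. The second is semidefinite and is definite on $\mathcal V$. So $M$ is SPD.

We have $M[x,y]=B$, which is (2.3). Consequently $B^TM^{-1}Q=0$, and multiplying (3.4) by $M^{-1}Q$ gives $(Q^TM^{-1}Q)^{-1}=M'$. By Lemma 2.4, the only eigenvalue of $\Theta(S,T,M)$ is $\cos\delta=\sin\beta$. Applying this step $q$ times completes the proof. □

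The two theorems give the main result.

**Theorem 3.3.** *Let $T$ be real SPD, and let $W$ be real, symmetric and nonsingular. As $\alpha>0$ and the SPD matrix $P$ vary,*

$$\min_{\alpha,P}\rho(\mathcal R)=\frac{\sin\beta_*}{1+\sin\beta_*},\qquad \max_{\alpha,P}\ \min_j\big|\lambda_j(\mathcal P_{MNB}^{-1}\mathcal A)\big|=\frac1{1+\sin\beta_*}.$$

*For every fixed $\alpha$, both extrema are attained by a $P$ for which the only eigenvalues of $\mathcal P_{MNB}^{-1}\mathcal A$ are $1$ and $1/(1+\sin\beta_*)$. The minimal spectral radius is less than $1/2$ unless $WT^{-1}W=T$.*

**Proof.** By Theorem 3.1, $\Theta$ has an eigenvalue $\theta$ with $\operatorname{Re}\theta\ge\sin\beta_*$. Hence

$$\Big|\frac1{1+\theta}\Big|\le\frac1{1+\sin\beta_*},\qquad \Big|1-\frac1{1+\theta}\Big|\ge\frac{\sin\beta_*}{1+\sin\beta_*}. \tag{3.5}$$

Lemma 2.1 gives the two bounds. They are attained by $P=M/\alpha$, with $M$ from Theorem 3.2 for $\beta=\beta_*$. The last assertion follows from Lemma 3.1. □

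**Remark 3.1.** If $W$ is singular, the bound $\rho(\mathcal R)\ge\rho_*$ remains valid, with zero angles allowed in (1.5). To see this, apply Theorem 3.1 to $S+\epsilon T$ and let $\epsilon\to0$. We make no claim of sharpness in that case.

**Corollary 3.1.** *Let $S$ and $T$ be any real SPD matrices, and let $0<\gamma\le2$. The iteration (2.2) with relaxation parameter $\gamma$ satisfies*

$$\min_{M\ \mathrm{SPD}}\rho\big((1-\gamma)I+\gamma R\big)=\Big(1-\frac{\gamma}{1+\sin\beta_*}\Big)_+ .$$

*In particular, some metric makes it terminate in finitely many steps from every initial vector if and only if $\gamma\ge1+\sin\beta_*$.*

**Proof.** The iteration matrix is $I-\gamma(I+\Theta)^{-1}$, so (3.5) gives the lower bound. For equality, apply Theorem 3.2 with $1+\sin\beta=\max\{\gamma,1+\sin\beta_*\}$. □

We can also decide when the geometric mean is optimal, provided that the worst angle is unique.

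**Corollary 3.2.** *For an HPD pair, put $d_j=\phi_j-\frac\pi4$, and suppose that $d=\min_j|d_j|$ is attained at exactly one index. Then $\rho_*=\rho_G$ if and only if all $d_j$ lie in $[d,3d]$ or all lie in $[-3d,-d]$.*

**Proof.** The value $\rho_G$ corresponds to the angle $\beta_G=\frac\pi2-2d$, and $\beta_*\le\beta_G$ by Theorems 2.1 and 3.1. Suppose that the $d_j$ lie in one of the two intervals. For both $\phi$ and $\phi^c$, and for every $\beta$, we then have $F_q\ge q\beta_G$ when $q\ge1$. Also $\beta_0\ge\beta_G$. Thus $\beta_*=\beta_G$.

Conversely, suppose that both signs occur among the $d_j$. Divide the indices into a group with $d_j\le-d$ and a group with $d_j\ge d$. After taking complements if necessary, the second group has $q$ elements, with $1\le q\le n/2$. If only one sign occurs and $\max_j|d_j|>3d$, arrange that all $d_j\le0$ and take $q=1$.

In both cases the middle sum in (3.2) vanishes at $\beta=\beta_G$. Inequality (3.2) is strict, by uniqueness of the minimizing index in the first case and by $d_1<-3d$ in the second. Uniqueness also makes (3.1) strict. Hence $\beta_*<\beta_G$. □

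We close this section by summarizing the construction.

**Algorithm 3.1.** Given an SPD matrix $T$, a nonsingular symmetric matrix $W$ and $\alpha>0$:

(i) normalize $(S,T)$ by a congruence, and compute $\beta=\beta_*$ and a minimizing $q$ from (1.6), interchanging $S$ and $T$ if the minimum comes from $\phi^c$;

(ii) perform the $q$ rotations in Step 2 of the proof of Theorem 3.2;

(iii) solve (3.3) for the remaining $n-2q$ angles;

(iv) apply (3.4) $q$ times, undo the congruence, and set $P=M/\alpha$.

## 4. Numerical examples

All values in this section come from closed formulas.

**Example 4.1.** Let $T=\operatorname{diag}(1,\frac17)$ and $W=\operatorname{diag}(1,-1)$. Then $\tan\phi_1=1$ and $\tan\phi_2=7$, so no diagonal $P$ improves on $\rho_G=\frac12$. Formula (1.6) gives $\sin\beta_*=\cos(\phi_2-\phi_1)=\frac45$ and $\rho_*=\frac49$. Indeed,

$$\alpha P=\frac14\begin{bmatrix}5&3\\3&5\end{bmatrix}\quad\text{gives}\quad\Theta=\begin{bmatrix}5/4&9/28\\-63/100&7/20\end{bmatrix},$$

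which has the double defective eigenvalue $\frac45$. With stronger coupling,

$$\alpha P=\frac13\begin{bmatrix}5&4\\4&5\end{bmatrix}\quad\text{gives}\quad\Theta=\begin{bmatrix}5/3&4/7\\-28/25&7/15\end{bmatrix},$$

and $\mathcal P_{MNB}^{-1}\mathcal A$ has the nonreal eigenvalues $15/(31\pm3\sqrt7\,\mathbf i)$. So the assertion in [2, Theorem 3.1(ii)] that the nonunit eigenvalues lie in $(0,1)$ needs an additional hypothesis, such as the commutativity in Theorem 2.1. We have not used that assertion.

**Example 4.2.** Let $T=I$ and $W=\operatorname{diag}((-1)^j\tan\phi_j)$. Table 1 compares the best commuting choice with the optimum. In its last row, $n=2q+1\ge3$ and $0<\epsilon<\frac\pi4$.

**Table 1.** Convergence factors for Example 4.2

| Angles | $\rho_G$ | $\beta_*$ | $\rho_*$ |
|---|---|---|---|
| $\frac{\pi}{24},\ \frac{5\pi}{24}$ | $0.4913$ | $\frac\pi3$ | $0.4641$ |
| $\frac\pi{12},\ \frac\pi4,\ \frac{5\pi}{12}$ | $\frac12$ | $\frac{5\pi}{18}$ | $0.4338$ |
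| $\phi_j=\frac{(2j-1)\pi}{4n}$, $n$ even | $\frac12\left(1-\tan^2\frac{\pi}{4n}\right)$ | $\frac\pi4$ | $\sqrt2-1$ |
| $\epsilon$ and $\frac\pi2-\epsilon$ ($q$ times each), $\frac\pi4$ | $\frac12$ | $\frac{\pi}{2n}+\frac{2(n-1)}{n}\epsilon$ | $<\frac\pi{2n}+2\epsilon$ |

The last row shows that $\rho_G/\rho_*$ is unbounded. A single angle $\frac\pi4$ keeps every commuting choice at $\frac12$ or above, while the optimal $P$ spreads its effect over all $n$ eigenvalues.

**Example 4.3.** Up to a common factor, the test problem of [2] has

$$W=K-(3-\sqrt3)\omega^2I,\qquad T=K+(3+\sqrt3)\tau^2I,$$

where $K$ is the five-point negative Dirichlet Laplacian on the unit square with mesh size $h=1/(m+1)$. Fix $\omega$ and $\tau$. The eigenvalues of $K$ satisfy $\lambda_{jk}\ge4(j^2+k^2)$ for $1\le j,k\le m$. The corresponding angle therefore satisfies $|\phi-\frac\pi4|\le|1-\mu|\le C/(j^2+k^2)$, with $C$ independent of $h$. Averaging gives $\frac\pi2-\bar\beta=O(h^2|\log h|)$.

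Since $\rho_*=\frac12\big(1-\tan^2(\frac\pi4-\frac{\beta_*}2)\big)$, Lemma 3.1, Theorem 3.3 and Remark 3.1 yield

$$\frac12-O(h^4\log^2h)\le\inf_{\alpha,P}\rho(\mathcal R)\le\frac12 .$$

The upper value is attained by $\alpha P=T$. On the finer grids in [2], $P=T/10$ and $\alpha$ is close to $10$, which is nearly this choice. For this problem, no other $P$ can improve the stationary factor $\frac12$ by more than $O(h^4\log^2h)$.

## 5. Concluding remarks

For nonsingular $W$, we have determined the smallest spectral radius of the MNB iteration and constructed a preconditioning matrix that attains it. The same result solves the optimal metric problem for the Douglas–Rachford iteration with two positive definite matrices. The geometric mean minimizes the one-step factor $\|R\|_\diamond$, but the asymptotic factor can be much smaller.

Two earlier results are similar in spirit. Horn and Steinberg [9] showed that the arguments of the eigenvalues of a matrix are averages of those of its unitary polar factor, when the latter lie in an open half circle. Freitas and Lancaster [5] studied an optimal damping problem in which the best decay rate is also given by an average.

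Our results concern the stationary iteration and the location of the spectrum, and they do not optimize GMRES step counts. For example, $\alpha P=T$ makes GMRES terminate in two steps, but it requires solves with the Schur complement $T+WT^{-1}W$. The matrix produced by Algorithm 3.1 is in general dense. How closely a sparse $P$ can approach $\rho_*$ remains open.
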